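# Sharp Coupling Thresholds for Learning Empirical Evidence Equilibria with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundedly rational agents compress their observations into a finite memory and act on the statistics that this memory reveals. An Empirical Evidence Equilibrium (EEE) is a steady state of such behavior. Softmax Q-value iteration is known to reach an approximate EEE when actions are coupled weakly enough to the environment. We ask how weak the coupling must be as the memories grow and the environment stays fixed. For $N$ agents with $n$ memory states each, and couplings that create no new transitions, we prove that the worst-case critical coupling has order exactly $n^{-(N+1)/2}$. Below this order the iteration is a contraction. Above it, there can be several equilibria or permanent oscillation. We further prove a dichotomy for a single agent. If every two rows of the uncoupled kernel overlap, one positive threshold serves all finite memories. Otherwise the worst-case threshold has order $1/n$. With two or more agents, even a strictly positive kernel does not guarantee a memory-independent threshold.

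## I. Introduction

Agents in markets, networks, and robot teams rarely keep their full observation histories. They keep a summary, such as a counter or a window of recent signals, and forecast from it. The Empirical Evidence Equilibrium of Dudebout and Shamma [1] makes this summary part of the solution concept. Each agent fits a signal model to the states of a finite memory and optimizes as though the signals were exogenous.

Related notions include the Berk–Nash equilibrium [2] and subjective equilibrium under beliefs of exogenous uncertainty [3]. In reinforcement learning, Q-learning on a non-Markovian state converges under a fixed ergodic exploration policy [4]. When the policy responds to the Q-values, fixed points exist if the response is continuous [5]. Approximate policy iteration converges if the response has a small enough Lipschitz constant [6].

The closest work is that of Hamed, Marden, and Shamma [7]. They show that softmax Q-value iteration converges to an approximate EEE once the coupling value $\lambda$ is sufficiently small. Their condition involves a condition number $\kappa$ of the joint chain, the product of the other agents' memory sizes, and the smallest stationary mass of a memory state. For $N$ agents with $n$ memory states each, it certifies at best $\lambda=O(n^{-N}/\kappa)$. For a memory that counts runs of a signal, the certified range is exponentially small in $n$. This leaves open how much of the dependence on memory is real. Can enlarging the memories destroy learning, and at what size?

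Our tools have several origins. Entrywise perturbation bounds in terms of the number of states are due to O'Cinneide [8], with refinements in [9], [10]. Saturating counters go back to the finite-memory tests of Hellman and Cover [11], and coprime cycles are a classical device in automata theory [12]. Relative entropy [13] and the Dobrushin coefficient [14] have been used to prove stability of the exact Bayesian filter. Measuring value errors in a stationary $L^2$ norm follows [15].

The present work determines the dependence on memory. We prove convergence up to coupling of order $n^{-(N+1)/2}$, with no condition number or minimal mass in the bound. We construct games showing that this exponent is optimal for every $N$. We also characterize the environments in which a single agent learns at a coupling independent of its memory, and show that this property is lost once a second agent is present.

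## II. The Stochastic Game Framework

We use the model of [1], [7]. There are $N$ agents, and all sets are finite. The environment has state $w\in\mathcal W$. Agent $i$ has a memory state $z_i\in\mathcal Z_i$ and a local state $x_i\in\mathcal X_i$. Write $y_i=(z_i,x_i)$, $n_i=|\mathcal Z_i||\mathcal X_i|$, and $\psi=(w,y_1,\dots,y_N)$. Under a joint strategy $\sigma$, the system evolves by

$$s_i\sim M_i(w),\qquad a_i\sim\sigma_i(y_i),\qquad w^+\sim\Phi_{w,\cdot}(a),$$

$$z_i^+=l_i(z_i,s_i),\qquad x_i^+\sim\varphi_i(x_i,s_i,a_i),$$

where the draws are independent given their arguments. The pair $(\mathcal Z_i,l_i)$ is the *memory* of agent $i$. The agent has stage payoff $g_i(x_i,a_i,s_i)$, discount factor $\delta_i\in(0,1)$, and temperature $\tau_i>0$. Set

$$G=\max_i\|g_i\|_\infty,\qquad \delta=\max_i\delta_i,\qquad \tau=\min_i\tau_i.$$

**Assumption 2.1.** Under every $\sigma$, the chain $\psi$ has a single recurrent class, this class is aperiodic, and every $y_i$ has positive mass under the stationary distribution $\pi$.

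The model *consistent* with $\sigma$ is

$$\mu_i(y_i)=\sum_w\pi(w\mid y_i)\,M_i(w).$$

**Definition 2.2.** A **baseline** specifies the sets of environment states, local states, signals, and actions, the data $(M_i,g_i,\delta_i,\tau_i)$, and action-independent kernels $\Phi_U$ and $\varphi_{U,i}$. A game over the baseline adds the memories and the kernels $\Phi(a)$ and $\varphi_i$. As in [7], its **coupling value** is

$$\lambda=\varepsilon_\Phi+N\varepsilon_\varphi.$$

Here $\varepsilon_\Phi$ is the largest $\ell^1$ distance between corresponding rows of $\Phi(a)$ and $\Phi_U$, and $\varepsilon_\varphi$ is defined likewise for the local kernels.

**Assumption 2.3.** Actions create no new transitions: $\Phi(a)$ vanishes wherever $\Phi_U$ does, and $\varphi_i$ vanishes wherever $\varphi_{U,i}$ does.

Assumption 2.3 is automatic for positive baseline kernels, as in the numerical example of [7]. All games below satisfy both assumptions. We write $\gamma$ for the smallest nonzero entry of $\Phi_U$ and the $\varphi_{U,i}$, and set $\beta=\lambda/\gamma$. The constant $\gamma$ does not depend on the memories.

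## III. Critical Coupling of Q-Value Iteration

Let $B=G/(1-\delta)$. The softmax dynamics of [7] start from any $Q^{(0)}$ with $\|Q^{(0)}\|_\infty\le B$ and repeat three steps.

1) **Policy update:** $\sigma_i^{(t)}(y_i)[a_i]\propto\exp\big(Q_i^{(t)}(y_i,a_i)/\tau_i\big)$.

2) **Model update:** $\mu^{(t)}$ is the model consistent with $\sigma^{(t)}$.

3) **Q-update:**

$$Q_i^{(t+1)}(y_i,a_i)=\sum_{s_i}\mu_i^{(t)}(y_i)[s_i]\Big(g_i(x_i,a_i,s_i)+\delta_i\,\mathbb E_{x_i^+\sim\varphi_i}\max_{a_i'}Q_i^{(t)}(y_i^+,a_i')\Big).$$

The iteration is a continuous self-map of the box $\|Q\|_\infty\le B$. The pairs $(\sigma,\mu)$ at its fixed points are the **approximate EEEs**.

**Definition 3.1.** A game is **stable** if it has exactly one approximate EEE and the iteration converges to it from every initialization. The **critical coupling** $\lambda_c(n)$ of a baseline is the infimum of the coupling values of unstable games over it with all $|\mathcal Z_i|\le n$.

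We say that **learning fails at $(n,\lambda)$** if there are two games over the baseline, each with all $|\mathcal Z_i|\le n$ and coupling at most $\lambda$, such that one has at least two approximate EEEs and the other has a nonconvergent trajectory.

We first bound the response of the models to the strategies. Let $\|\sigma-\bar\sigma\|=\max_{i,y_i}\|\sigma_i(y_i)-\bar\sigma_i(y_i)\|_1$.

**Proposition 3.2.** *Let $\beta\le1/4$ and $L=|\mathcal W|\prod_jn_j$. The models consistent with any $\sigma$ and $\bar\sigma$ satisfy, for all $i$ and $y_i$,*

$$\|\mu_i(y_i)-\bar\mu_i(y_i)\|_1\le 8N|\mathcal W|\,n_i\,\beta\,(1+8L\beta)\,\|\sigma-\bar\sigma\|.$$

The size $L$ of the joint chain enters only at second order in the coupling. This produces the square root in the next result.

**Theorem 3.3.** *The iteration is a max-norm contraction, and the game is stable, whenever*

$$v:=|\mathcal W|\,\beta\,\Big(\max_in_i\cdot\prod_jn_j\Big)^{1/2}<\min\Big\{\frac18,\ \frac{\tau(1-\delta)^2}{16NG}\Big\}.$$

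*In particular, every baseline has a constant $c>0$ with $\lambda_c(n)\ge c\,n^{-(N+1)/2}$ for all $n$.*

**Theorem 3.4.** *Fix $N\ge2$, a common temperature $\tau$, and a common discount factor $\delta$.*

*(a) There are a baseline and a constant $C$ such that learning fails at $(n,\,Cn^{-(N+1)/2})$ for all large $n$. For this baseline,*

$$\lambda_c(n)=\Theta\big(n^{-(N+1)/2}\big).$$

*(b) There are a baseline with strictly positive $\Phi_U$ and a constant $C$ such that learning fails at $(n,\,Cn^{-N/2})$ for all large $n$.*

In both constructions, local states are trivial and every agent observes $w$. The kernel is $\Phi(a)=\Phi_U\,+\,\varepsilon\,\Delta(a)$ with $\Delta$ independent of $n$. Only $\varepsilon$ and the memories vary with $n$.

For a single agent the answer depends on the Dobrushin coefficient

$$\eta=\tfrac12\max_{w,w'}\big\|(\Phi_U)_{w,\cdot}-(\Phi_U)_{w',\cdot}\big\|_1.$$

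The kernel $\Phi_U$ is *scrambling* if $\eta<1$, that is, if every two rows have intersecting supports. For a scalar- or vector-valued function $f$ of $y$, let $\|f\|_\pi^2=\sum_y\pi(y)\|f(y)\|_1^2$.

**Proposition 3.5.** *Let $N=1$, $\eta<1$, and $\beta\le(1-\eta)/4$. For every memory and all strategies $\sigma,\bar\sigma$, with $\pi$ stationary under $\sigma$,*

$$\|\mu-\bar\mu\|_\pi\le\frac{16\beta}{1-\eta}\,\|\sigma-\bar\sigma\|_\pi.$$

**Theorem 3.6.** *Let $N=1$.*

*(a) If $\Phi_U$ is scrambling and*

$$\beta\le\min\Big\{\frac{1-\eta}4,\ \frac{1-\delta}6,\ \frac{\tau(1-\eta)(1-\delta)^2}{32G}\Big\},$$

*then the game is stable for every finite memory. Hence $\inf_n\lambda_c(n)>0$.*

*(b) Let $\Phi_U$ be any irreducible aperiodic kernel that is not scrambling, and fix $\tau,\delta$. There are a two-action baseline with this kernel and a constant $C$ such that learning fails at $(n,C/n)$ for all large $n$. For this baseline, $\lambda_c(n)=\Theta(1/n)$.*

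Theorems 3.3, 3.4(a), and 3.6(b) together give the exponent $(N+1)/2$ for every $N\ge1$.

## IV. Illustration

**Example 4.1.** One agent without local states faces an environment on a cycle. At each step the environment stays put or advances, with equal probability. On three states, $\eta=\gamma=1/2$. With $G=\tau=1$ and $\delta=1/2$, Theorem 3.6(a) gives stability for all $\lambda\le1/512$, whatever the signals, payoffs, and memory. On four states, opposite rows have disjoint supports. By Theorem 3.6(b), the worst-case critical coupling is then $\Theta(1/n)$.

**Example 4.2.** We describe informally the mechanism that the Appendix uses to prove Theorem 3.4(a). The environment emits steps $\pm1$, and the agents add them up modulo pairwise coprime numbers of order $n$. Together they track a walk on a cycle of length $P\asymp n^N$, although no agent can tell which half of the cycle the walk occupies.

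Their joint action does depend on this half, and it biases agent 1's counter by order $\lambda$ per step. Over $n$ counter states, the bias shifts that agent's model by order $\lambda n$, and hence its policy by order $\lambda n/\tau$. The new policy adds a drift of order $\lambda^2n/\tau$, which accumulates over $P$ states and decides which half is occupied. The gain around this loop is $\lambda^2nP/\tau$. It reaches one at $\lambda\asymp n^{-(N+1)/2}$.

## V. Conclusion

We determined how much memory weak coupling can tolerate under softmax Q-value iteration. The worst-case critical coupling has order $n^{-(N+1)/2}$. An irreducible aperiodic environment guarantees a single agent a memory-independent threshold exactly when it is scrambling.

Two questions remain open. For $N\ge2$ and strictly positive kernels, our bounds place the worst-case threshold between the orders $n^{-(N+1)/2}$ and $n^{-N/2}$, and we have not closed this gap. Also, our unstable games use counters. Restricted classes of memories, such as sliding windows, may tolerate stronger coupling.

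## Appendix

Proofs follow the order of the main text. The first lemma is the argument of [8], stated for conditional distributions.

**Lemma A.1.** *Let $T,\bar T$ be irreducible stochastic matrices on at most $L$ states, with $e^{-h}\bar T\le T\le e^h\bar T$ entrywise. For every nonempty set $E$ of states, their stationary distributions satisfy $\|\pi(\cdot\mid E)-\bar\pi(\cdot\mid E)\|_1\le2Lh$.*

*Proof.* By the Markov chain tree theorem, $\pi(j)$ is proportional to the sum, over spanning trees directed toward $j$, of the product of the transition probabilities on the tree. Each product changes by a factor within $e^{\pm Lh}$. A conditional probability is a ratio of sums of these products, so it changes by a factor within $e^{\pm2Lh}$. Now sum the inequality $|p-q|\le\frac12(p+q)|\log(p/q)|$. ∎

### Proof of Proposition 3.2

**(1) Relative perturbation of the joint chain.** Under a fixed joint action $a$, the transition matrix is

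$$T_a(\psi,\psi^+)=\Phi_{w,w^+}(a)\prod_i\sum_{s_i}M_i(w)[s_i]\,\mathbf 1_{z_i^+=l_i(z_i,s_i)}\,\varphi_i(x_i,s_i,a_i)[x_i^+].$$

Let $T_U$ be the same expression with the baseline kernels. By Assumption 2.3, the first factor has relative error at most $\varepsilon_\Phi/\gamma$, and each other factor has relative error at most $\varepsilon_\varphi/\gamma$. Hence $T_a=T_U(1+R_a)$ entrywise, with $|R_a|\le e^\beta-1\le2\beta$.

Averaging over $a$ under $\sigma$ and $\bar\sigma$ gives $T=T_U(1+R)$ and $\bar T=T_U(1+\bar R)$, where

$$|R|,|\bar R|\le2\beta\le\tfrac12,\qquad |R-\bar R|(\psi,\psi^+)\le2\beta\sum_j\|\sigma_j(y_j)-\bar\sigma_j(y_j)\|_1.\tag{1}$$

Put $h=4\beta N\|\sigma-\bar\sigma\|$. Then $T$ and $\bar T$ have the same recurrent class, and $|\log(T/\bar T)|\le h$ on their nonzero entries. Lemma A.1 on this class gives

$$\|\pi(\cdot\mid w,y_i)-\bar\pi(\cdot\mid w,y_i)\|_1\le2Lh.\tag{2}$$

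**(2) Aggregation onto one agent.** On the pairs $(w,y_i)$ of positive mass, define

$$T^i\big((w,y_i),(w^+,y_i^+)\big)=\sum_{y_{-i}}\pi(y_{-i}\mid w,y_i)\sum_{y_{-i}^+}T(\psi,\psi^+).$$

This matrix is irreducible and has stationary distribution $\pi(w,y_i)$.

The baseline sum $T_U^i=\sum_{y_{-i}^+}T_U(\psi,\psi^+)$ does not depend on $y_{-i}$. Therefore

$$T^i=T_U^i\Big(1+\sum_{y_{-i}}\pi(y_{-i}\mid w,y_i)\,R^i\Big),$$

where $R^i$ is the $T_U$-weighted average of $R$ over $y_{-i}^+$. The same formula holds under $\bar\sigma$. By (1) and (2), the two expressions in parentheses are at least $1/2$ and differ by at most $h/2+4\beta Lh$. Thus $|\log(T^i/\bar T^i)|\le h(1+8L\beta)$.

**(3) The models.** A second application of Lemma A.1, now on at most $|\mathcal W|n_i$ states, shows that the conditional laws of $w$ given $y_i$ differ by at most $2|\mathcal W|n_ih(1+8L\beta)$ in $\ell^1$. Applying $M_i$ cannot increase this distance. ∎

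### Proof of Theorem 3.3

The derivative of the softmax $p$ in a direction $q$ has entries $p_a(q_a-\mathbb E_pq)/\tau_i$. Its $\ell^1$ norm is at most $\|q\|_\infty/\tau$. Hence

$$\|\sigma_i(y_i)-\bar\sigma_i(y_i)\|_1\le\tau^{-1}\max_{a_i}|Q_i-\bar Q_i|(y_i,a_i).\tag{3}$$

We have $|\mathcal W|n_i\beta\le v$ and $|\mathcal W|n_iL\beta^2\le v^2$. The constant in Proposition 3.2 is therefore at most $8N(v+8v^2)\le16Nv$.

The expression averaged in the Q-update is bounded by $B$. Changing first the model and then the continuation values gives

$$\|Q^+-\bar Q^+\|_\infty\le\big(\delta+16NvB/\tau\big)\|Q-\bar Q\|_\infty.$$

The hypothesis makes this factor smaller than one. ∎

### Two lemmas for the constructions

All our constructions have singleton sets $\mathcal X_i$. The continuation value then does not depend on the action. Thus $\sigma^{(t+1)}=\Psi(\sigma^{(t)})$, where the continuous map $\Psi$ takes the softmax of the expected stage payoffs under the consistent model.

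Actions will be sign vectors, with payoffs of the form $g_i=\sum_ja_{i,j}\Gamma_j(s_i)$. Under $\Psi(\sigma)$, the coordinates of $a_i$ are then independent given $z_i$, with

$$\mathbb E[a_{i,j}\mid z_i]=\tanh\big(\mathbb E_{\mu_i(z_i)}[\Gamma_j]/\tau\big).\tag{4}$$

Each construction has a sign parameter $\varsigma=\pm1$, which yields the two games of Definition 3.1.

**Lemma A.2.** *Let $\Sigma_+,\Sigma_-$ be disjoint nonempty compact convex sets of strategies with $\Psi(\Sigma_\pm)\subseteq\Sigma_{\pm\varsigma}$. If $\varsigma=1$, there are at least two approximate EEEs. If $\varsigma=-1$, some trajectory does not converge.*

*Proof.* If $\varsigma=1$, Brouwer's theorem gives a fixed point of $\Psi$ in each set. Solving the Bellman equation under its consistent model gives a fixed point of the Q-iteration with that policy.

If $\varsigma=-1$, let $Q^{(0)}$ be the expected stage payoff under the model of any $\sigma\in\Sigma_-$. The policies then alternate between $\Sigma_+$ and $\Sigma_-$. ∎

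We next define the walk used for $N\ge2$. Let $m=\lfloor n/8\rfloor$, and let $m_i$ be the largest power of the $i$th prime not exceeding $m$. Then $m_i\asymp n$ and $P=\prod_im_i\asymp n^N$. Throughout, $N$ and $\tau$ are fixed and $n$ is large.

Identify $k\in\mathbb Z_P$ with its residues $k_i\in\mathbb Z_{m_i}$. Adding $P/2$ to $k$ adds $m_1/2$ to $k_1$ and fixes the other residues. If $r_i$ is the inverse of $P/m_i$ modulo $m_i$, then

$$k/P\equiv\sum_ir_ik_i/m_i\pmod 1.$$

Let $K=500N$. Define $\theta_i(k_i)\in\mathbb R/\mathbb Z$ by rounding $Kr_ik_i/m_i$ to the nearest integer, with ties to even, and dividing by $K$. This rounding is odd and commutes with adding even integers. Since $4\mid K$ and $r_1$ is odd, $\theta_1(k_1+m_1/2)=\theta_1(k_1)+\frac12$. The sum $\theta(k)=\sum_i\theta_i(k_i)$ therefore satisfies, modulo one,

$$|\theta(k)-k/P|\le10^{-3},\qquad\theta(-k)=-\theta(k),\qquad\theta(k+P/2)=\theta(k)+\tfrac12.$$

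Let $\mathsf S$ be the 1-periodic function equal to $1$ on $[\frac1{12},\frac5{12}]$, to $-1$ on $[\frac7{12},\frac{11}{12}]$, and to $0$ elsewhere. Put

$$\mathsf C(\theta)=\mathsf S(\theta+\tfrac14),\qquad h(k_1)=\operatorname{sgn}\sin\frac{2\pi k_1}{m_1},\qquad h'(k_1)=\operatorname{sgn}\cos\frac{2\pi k_1}{m_1}.$$

For $\chi\in\{0,1\}$ and $U:\mathbb Z_P\to[-1,1]$, consider the walk that moves from $k$ to $k\pm1$ with probability $(1\pm b(k))/2$, where

$$b(k)=-\varepsilon\Big[\tfrac14\mathsf S(2\theta(k))+\chi\,h(k_1)\,\mathsf C(\theta(k))+\tfrac14U(k)\,\mathsf S(\theta(k))\Big].\tag{5}$$

Let $\nu$ be its stationary distribution, and let $\overline U$ be the uniform average of $U$.

**Lemma A.3.** *Let $\varepsilon=\varepsilon(n)$ satisfy $\varepsilon\to0$ and $\varepsilon P/\log P\to\infty$. The following holds for all large $n$. If $U$ is even and $q$-periodic, where $q\le m$ divides $P/2$, then $\nu$ is even and*

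$$\nu(k)\,(1+b(k))=\nu(k+1)\,(1-b(k+1)).\tag{6}$$

*If moreover $\pm U\ge0$ and $\pm\varepsilon P\,\overline U\ge400$, then $\mathsf C(\theta(k))=\pm1$ with $\nu$-probability at least $19/20$ conditionally on each residue class modulo $q$.*

*Proof.* **(1) Symmetry.** Since $b$ is odd, $\nu$ is even and $\prod_k(1+b(k))=\prod_k(1-b(k))$. The walk is therefore reversible, which is (6). The shift by $P/2$ changes the signs of $U$ in (5) and of $\mathsf C(\theta)$. It thus suffices to treat the plus sign.

**(2) Comparing antipodal points.** Write $b=b_0-b_1$ with $b_1=\frac\varepsilon4U\,\mathsf S(\theta)$. Then $b_0(P/2-j)=-b_0(j)$ and $b_1(P/2-j)=b_1(j)$. Also $b_1(j)\ge0$ for $0\le j\le P/2$.

For $0\le k\le P/4$, iterate (6) and reverse the order of the numerators:

$$\frac{\nu(k)}{\nu(P/2-k)}=\prod_{j=k}^{P/2-k-1}\frac{1+b_0(j)+b_1(j)}{1+b_0(j)-b_1(j)}\ \ge\ 1+\sum_{j=k}^{P/2-k-1}b_1(j).\tag{7}$$

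If $k\le P/7$, the sum includes all integers in $[P/7,\,5P/14-1]$, where $\mathsf S(\theta(j))=1$. Since $q=o(P)$, the sum is at least $\frac\varepsilon4\cdot\frac P5\,\overline U\ge20$. Let $A=\{k:|k|\le P/7\}$. By evenness,

$$\nu(k+P/2)\le\nu(k)/21\qquad(k\in A).\tag{8}$$

**(3) Confinement.** Let $P/7<k\le P/4$. For $0\le j\le k$ we have $\mathsf S(2\theta(j))\ge0$, with value $1$ whenever $\frac1{24}+10^{-3}\le j/P\le\frac17$. Hence $\sum_{j=0}^k\mathsf S(2\theta(j))\ge P/10$.

On the same range, $\mathsf C(\theta(j))$ equals $1$ for $j/P\le\frac16-10^{-3}$ and $0$ for $j/P>\frac16+10^{-3}$. Sums of $h$ over intervals have absolute value at most $m_1/2$. So

$$\Big|\sum_{j=0}^kh(j)\,\mathsf C(\theta(j))\Big|\le\frac{m_1}2+\frac P{500}+1\le\frac P{400}.$$

Since $b_1\ge0$, these bounds give $\sum_{j=0}^kb(j)\le-\varepsilon P/50$. By (6),

$$\log\frac{\nu(k)}{\nu(0)}=2\sum_{j=0}^kb(j)+O(\varepsilon+\varepsilon^2P)\le-\frac{\varepsilon P}{30}.$$

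By (7) and evenness, the complement of $A\cup(A+P/2)$ has mass at most $Pe^{-\varepsilon P/30}$.

**(4) Conditioning.** Adjacent points have masses within a factor $e^{O(\varepsilon)}$. Each class modulo $q$ therefore has mass at least $e^{-O(\varepsilon m)}/m$. As $m=o(P)$, the set in Step (3) has conditional mass $o(1)$ in every class, uniformly in $U$.

Each class is invariant under the shift by $P/2$, so (8) bounds the conditional mass of $A+P/2$ by $1/22$. Finally, $\mathsf C(\theta)=1$ on $A$. ∎

### Proof of Theorem 3.4(a)

Set $\varepsilon=256\sqrt{\tau/(m_1P)}\asymp n^{-(N+1)/2}$. This satisfies the hypotheses of Lemma A.3, and $\varepsilon m\to0$.

**(1) Labels.** Let $\mathcal L=(K^{-1}\mathbb Z/\mathbb Z)\times\{-1,0,1\}^2$, a set independent of $n$. Label the residues by

$$c_1(k_1)=\big(\theta_1(k_1),h(k_1),h'(k_1)\big),\qquad c_i(k_i)=\big(\theta_i(k_i),0,0\big)\quad(i\ge2).$$

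The involution $\iota(\theta,h,h')=(\theta+\frac12,-h,-h')$ satisfies $c_1(k_1+m_1/2)=\iota\,c_1(k_1)$.

For $c\in\mathcal L^N$, let $\theta$ be the sum of the first coordinates, and read $h,h'$ from $c_1$. Define

$$F(c)=-\tfrac14\mathsf S(2\theta)-h\,\mathsf C(\theta),\qquad F'(c)=-\tfrac14h'\,\mathsf S(\theta).$$

**(2) The environment.** Let $\Omega=\{\pm1\}^{\mathcal L\cup\{0\}}$. The states are $(\mathrm{show},\omega)$ and $(\mathrm{test},\omega)$ for $\omega\in\Omega$, and $(\mathrm{step},d)$ for $d\in\{-1,0,1\}$. Each agent observes $s_i=w$ and chooses $a_i\in\Omega$. Its payoff is $\sum_ja_{i,j}\omega_j$ in $(\mathrm{test},\omega)$ and zero elsewhere. The transitions are as follows.

- A step state moves to $(\mathrm{step},0)$ with probability $1/2$, and otherwise to $(\mathrm{show},\omega)$ with $\omega$ uniform.
- The state $(\mathrm{show},\omega)$ moves to $(\mathrm{test},\omega)$.
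- The state $(\mathrm{test},\omega)$ moves to $(\mathrm{step},\pm1)$ with probability $(1\pm\varepsilon f(\omega,a))/2$.

Here, with $\alpha=\tanh(1/\tau)$,

$$f(\omega,a)=\alpha^{-N}\sum_{c\in\mathcal L^N}\big[F(c^\omega)+\varsigma\,a_{1,0}\,\omega_0\,F'(c^\omega)\big]\prod_ia_{i,c_i}\omega_{c_i}.$$

The vector $c^\omega$ equals $c$ if $\omega_0=1$, and is $c$ with $\iota$ applied to $c_1$ if $\omega_0=-1$. The baseline is the case $\varepsilon=0$. The function $f$ does not depend on $n$, so the coupling is $O(\varepsilon)$. Assumption 2.3 holds.

**(3) The memories.** Agent $i$ holds either a residue or a residue together with one sign. This takes $3m_i\le n$ states.

- Holding $k_i$ and seeing $(\mathrm{step},d)$, it moves to $k_i+d$.
- Holding $k_i$ and seeing $(\mathrm{show},\omega)$, it moves to $(\tilde k_i,\ \omega_{c_i(\tilde k_i)})$. Here $\tilde k_i=k_i$, except that $\tilde k_1=k_1+m_1/2$ when $\omega_0=-1$.
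- Holding $(\tilde k_i,o)$ and seeing $(\mathrm{test},\omega)$, it recovers $k_i$ from $\tilde k_i$ and $\omega_0$, and moves to $k_i$.

In any other case it keeps the residue and discards the sign.

After the first step signal, only the three listed cases occur, and the memories jointly track one position $k\in\mathbb Z_P$. Both directions have positive probability under every strategy, and $(\mathrm{step},0)$ provides a self-loop. Assumption 2.1 follows.

**(4) An invariant family of strategies.** Let $u:\mathbb Z_{m_1}\to[-1,1]$ be even, with $u(z+m_1/2)=-u(z)$. Define $\sigma^u$ by independent action coordinates. At the memory state $(\tilde k_i,o)$, the coordinate $c_i(\tilde k_i)$ has mean $\alpha o$. For agent 1, the coordinate $0$ at this state has mean $u(\tilde k_1)$. All other means, at all memory states, are zero. The map $u\mapsto\sigma^u$ is affine.

Fix $(k,\omega)$ and average $f$ over the actions in the test state. Only the term $c=(c_i(\tilde k_i))_i$ survives, and its product has mean $\alpha^N$. For this term, $c^\omega=(c_i(k_i))_i$ and $\mathbb E[a_{1,0}\omega_0]=u(k_1)$. So the position at successive show states is exactly the walk (5), with $\chi=1$ and $U=\varsigma h'u$. This $U$ is even and has period $q=m_1/2$.

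Let $\nu_1$ be the law of $k_1$ under $\nu$. Each $\omega$ is uniform and independent of the current $k$. Hence, at agent 1's memory state $(z,o)$, the consistent mean of $\omega_0$ is

$$\rho(z)=\frac{\nu_1(z)-\nu_1(z+m_1/2)}{\nu_1(z)+\nu_1(z+m_1/2)}.$$

For every agent, the stored coordinate has mean $o$ and all remaining coordinates have mean zero. At memory states without a sign, the payoff is zero. By (4),

$$\Psi(\sigma^u)=\sigma^{u^+},\qquad u^+=\tanh(\rho/\tau),$$

and $u^+$ has the same two symmetries as $u$.

**(5) Closing the loop.** Let $\Sigma_\pm$ consist of the $\sigma^u$ with $\pm h'u\ge0$ and $\pm\varepsilon P\,\overline{h'u}\ge400$. These sets are disjoint, compact, and convex. They contain $\sigma^{\pm h'}$.

Suppose that $\sigma^u\in\Sigma_\varsigma$, so that Lemma A.3 applies with the plus sign. Since $\varepsilon m\to0$, (6) gives $\nu_1(z+m_1/2)=(1+o(1))\nu_1(z)$. Consequently

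$$\nu\big(\mathsf C(\theta)\ne1\mid k_1=z\big)\le\frac{2+o(1)}{20}\le\frac18,\qquad \mathbb E_\nu[\mathsf C(\theta)\mid k_1=z]\ge\frac34.$$

Let $\bar b(z)=\mathbb E_\nu[b\mid k_1=z]$. By (5), $\bar b(z)\le-\varepsilon/4$ for $0<z<m_1/2$. By oddness, $\bar b(0)=\bar b(m_1/2)=0$. Summing (6) over $k_1=z$ gives

$$\frac{\nu_1(z)}{\nu_1(z+1)}=\frac{1-\bar b(z+1)}{1+\bar b(z)}\ge1+\frac\varepsilon4\qquad(0\le z<m_1/2).$$

As $\nu_1(z+m_1/2)=\nu_1(m_1/2-z)$, it follows that $h'\rho\ge0$ everywhere. For $|z|\le m_1/8$, we also get $\nu_1(z)/\nu_1(z+m_1/2)\ge1+\varepsilon m_1/16$. Thus $h'\rho\ge\varepsilon m_1/40$ on at least half of $\mathbb Z_{m_1}$.

Using $\tanh x\ge x/2$ on $[0,1]$, we obtain $h'u^+\ge0$ and

$$\varepsilon P\,\overline{h'u^+}\ge\frac{\varepsilon^2m_1P}{160\,\tau}=\frac{256^2}{160}>400.$$

Hence $\Psi(\Sigma_\varsigma)\subseteq\Sigma_+$. Replacing $u$ by $-u$ shifts $\nu$ by $P/2$ and changes the sign of $\rho$. So $\Psi(\Sigma_{-\varsigma})\subseteq\Sigma_-$, and Lemma A.2 applies. ∎

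### Proof of Theorem 3.4(b)

Keep the labels. Now set $\varepsilon=40\sqrt{\tau/P}\asymp n^{-N/2}$ and $\alpha=\tanh(1/(4\tau))$.

**(1) The environment.** The state is $w=(\omega,d,e,p)$, where $\omega=(\omega_{i,c})_{i\le N,\,c\in\mathcal L}$ is an array of signs, $d,e$ are signs, and $p\in\{0,1\}$. Each agent observes $w$, chooses $a_i\in\{\pm1\}^{\mathcal L\cup\{0\}}$, and receives $a_{i,0}e+\sum_ca_{i,c}\omega_{i,c}$.

The next bit $p^+$ is uniform, and $\omega^+=\omega\xi$ coordinatewise. Given $p^+$, the signs in $\xi$ are independent, with mean $1/2$ if $p^+=0$ and mean $0$ if $p^+=1$. Write

$$\Pi_c=2^{N+1}\alpha^{-N}\prod_ia_{i,c_i}\omega_{i,c_i}\qquad(c\in\mathcal L^N).$$

The signs $d^+,e^+$ are drawn independently of each other and of $(p^+,\xi)$, with

$$\mathbb E\,d^+=-\frac\varepsilon4\sum_c\big[\mathsf S(2\theta)+\varsigma\,a_{2,0}\,\mathsf S(\theta)\big]\Pi_c,\qquad\mathbb E\,e^+=\varepsilon\sum_c\mathsf C(\theta)\,\Pi_c.$$

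The baseline $\varepsilon=0$ is strictly positive, and the coupling is $O(\varepsilon)$.

**(2) The memories.** Agent $i$ holds $(k_i,j,o)$, with a clock $j\in\{0,1,2,3\}$ and a sign $o$. This takes $8m_i\le n$ states. On seeing $w$, it first overwrites $o$ with $\omega_{i,c_i(k_i)}$. It then adds $d$ to $k_i$ if $j=3$. Finally, it advances $j$ modulo 4, unless $j=0$ and $p=0$.

Three consecutive signals with $p=0$ synchronize the clocks permanently. Every position is then reachable, and repeating one such signal at clock 0 gives a self-loop. Every memory state recurs, so Assumption 2.1 holds.

**(3) Invariant sets.** Let $\Sigma_\pm$ consist of the strategies with the following form at clocks 1 and 2.

- The action coordinates are independent.
- The coordinate $c_i(k_i)$ has mean $\alpha o$, and the other coordinates in $\mathcal L$ have mean zero.
- At clock 2, the coordinate $a_{2,0}$ has mean $u(k_2)$, for some even $u$ with $\pm u\ge\varepsilon/(4\tau)$.

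Everything else is unrestricted. These sets are disjoint, nonempty, compact, and convex.

Consider one round of the clock, and use the superscript $j$ for variables observed at clock $j$. The round starts with $p^0=1$, so $\omega^0$ is uniform and independent of $k$. It follows that, for $j=1,2$, the variables $k,\omega^{j-1},\xi^j$ are independent and $\omega^{j-1}$ is uniform. At these clocks, the consistent mean of $\omega_{i,c}$ is therefore $o/4$ for $c=c_i(k_i)$ and zero otherwise. By (4), $\Psi$ preserves the first two listed properties.

Averaging $\Pi_c$ over the actions at clock $j\in\{1,2\}$ gives zero unless $c=(c_i(k_i))_i$. In that case it gives $2^{N+1}\prod_i\xi^j_{i,c_i}$, which has mean one. Taking $j=2$ shows that the position in successive rounds is the walk (5), with $\chi=0$ and $U=\varsigma u(k_2)$.

Since $\omega^0$ is uniform, $\xi^1$ is also independent of $(k,\omega^1)$. Taking $j=1$ therefore gives $\mathbb E[e^2\mid k,\omega^1]=\varepsilon\,\mathsf C(\theta(k))$. By (4), the new mean of $a_{2,0}$ at clock 2 is the even function

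$$u^+(z)=\tanh\big(\varepsilon\,\mathbb E_\nu[\mathsf C(\theta)\mid k_2=z]/\tau\big).$$

On $\Sigma_\pm$ we have $\pm\varsigma U\ge0$ and $\pm\varsigma\,\varepsilon P\,\overline U\ge\varepsilon^2P/(4\tau)=400$. Lemma A.3 with $q=m_2$ yields $\pm\varsigma u^+\ge\tanh(0.9\,\varepsilon/\tau)\ge\varepsilon/(4\tau)$. Lemma A.2 completes the proof. ∎

### Proof of Proposition 3.5

**(1) Time reversal.** Let $\mathbb P$ and $\bar{\mathbb P}$ be the stationary laws of $(\psi,\psi^+)$ under $\sigma$ and $\bar\sigma$. They have the same support. Write $D$ for relative entropy, and take all expectations under $\mathbb P$. Bounding $D$ by the $\chi^2$ divergence and using (1),

$$J:=\mathbb E\,D\big(T(\psi,\cdot)\,\|\,\bar T(\psi,\cdot)\big)\le\mathbb E\sum_{\psi^+}T_U\frac{(R-\bar R)^2}{1+\bar R}\le8\beta^2\|\sigma-\bar\sigma\|_\pi^2.$$

The chain rule gives $D(\mathbb P\|\bar{\mathbb P})=D(\pi\|\bar\pi)+J$. Apply it again, conditioning on $\psi^+$ instead. By stationarity the marginal term is again $D(\pi\|\bar\pi)$, so it cancels:

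$$\mathbb E\,D\big(\mathbb P(\psi\mid\psi^+)\,\|\,\bar{\mathbb P}(\psi\mid\psi^+)\big)=J.\tag{9}$$

**(2) Two conditional errors.** Define functions of $y^+$ by

$$e_f=\mathbb E\big[\|\mathbb P(w^+\mid\psi,y^+)-\bar{\mathbb P}(w^+\mid\psi,y^+)\|_1\,\big|\,y^+\big],$$

$$e_b=\mathbb E\big[\|\mathbb P(\psi\mid w^+,y^+)-\bar{\mathbb P}(\psi\mid w^+,y^+)\|_1\,\big|\,y^+\big].$$

The expected relative entropy of the first pair of laws is at most $J$, by the chain rule. That of the second pair equals $J$, by (9). The inequalities of Pinsker and Jensen give $\|e_f\|_\pi,\|e_b\|_\pi\le\sqrt{2J}$.

**(3) From conditionals to marginals.** We use a two-block comparison in the style of Dobrushin. For each $y^+$, let $\Delta_w$ and $\Delta_\psi$ be the $\ell^1$ distances between the two conditional laws, given $y^+$, of $w^+$ and of $\psi$ respectively.

Each row of the kernel $\bar{\mathbb P}(w^+\mid\psi,y^+)$ is a mixture over $a$ of the rows $\Phi_{w,\cdot}(a)$. Its Dobrushin coefficient is thus at most $\eta+\lambda\le(1+\eta)/2$. Changing first the kernel and then its input, in each direction, gives

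$$\Delta_w\le e_f+\tfrac{1+\eta}2\,\Delta_\psi,\qquad\Delta_\psi\le e_b+\Delta_w.$$

Hence $\Delta_w\le2(e_f+e_b)/(1-\eta)$. Since $\|\mu(y)-\bar\mu(y)\|_1\le\Delta_w(y)$,

$$\|\mu-\bar\mu\|_\pi\le\frac{4\sqrt{2J}}{1-\eta}\le\frac{16\beta}{1-\eta}\|\sigma-\bar\sigma\|_\pi.\qquad∎$$

### Proof of Theorem 3.6(a)

Brouwer's theorem gives a fixed point $Q^*$, with associated $\sigma^*,\mu^*,\pi^*$. Let $e_t(y)=\max_a|Q^{(t)}-Q^*|(y,a)$.

For any actions $a,a'$, Assumption 2.3 gives, entrywise,

$$\varphi(x,s,a)\le\frac{1+\beta}{1-\beta}\,\varphi(x,s,a')\le(1+3\beta)\,\varphi(x,s,a').$$

Average over $a'\sim\sigma^*(y)$ and subtract the two Q-updates:

$$e_{t+1}(y)\le B\,\|\mu^{(t)}(y)-\mu^*(y)\|_1+\delta(1+3\beta)\,\mathbb E^*[e_t(y^+)\mid y].$$

In the last expectation, $s\sim\mu^*(y)$ and $a'\sim\sigma^*(y)$ are independent. By consistency, this is the true conditional law of $y^+$ given $y$ in the stationary chain under $\sigma^*$. Jensen's inequality therefore bounds the $\pi^*$-norm of this expectation by $\|e_t\|_{\pi^*}$.

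Apply Proposition 3.5 with $\sigma=\sigma^*$ and $\bar\sigma=\sigma^{(t)}$, and then (3):

$$\|e_{t+1}\|_{\pi^*}\le\Big(\delta(1+3\beta)+\frac{16\beta B}{(1-\eta)\tau}\Big)\|e_t\|_{\pi^*}\le\Big(1-\frac{(1-\delta)^2}2\Big)\|e_t\|_{\pi^*}.$$

Every $y$ has positive mass, so $Q^{(t)}\to Q^*$ from every initialization. In particular, the fixed point is unique. ∎

### Proof of Theorem 3.6(b)

**(1) Choosing three states.** Let $W_w$ be the support of row $w$ of $\Phi_U$. Call $w$ *branching* if $|W_w|\ge2$. We claim that there are states $u,v,c$ with $W_u\cap W_v=\emptyset$ and with $c\in W_u$ branching.

This is immediate from $\eta=1$ if all states are branching. Otherwise, some state is still branching, by aperiodicity. By irreducibility, there is then a state $u$ whose only successor $c$ is branching. Some row $v$ misses $c$, since $\eta=1$. This proves the claim.

Fix two successors $c_+,c_-$ of $c$, with baseline probabilities $p_+,p_-\in(0,1)$.

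**(2) The game.** The signal is $(w,o)$, where $o\in\{0,1\}$ is a coin. The coin equals 1 with probability $p_-$ at $c_+$, with probability $p_+$ at $c_-$, and with probability $1/2$ elsewhere. The actions are $a=\pm1$, and the payoff is $a\,\Gamma(w)$ with $\Gamma=\mathbf 1_{W_u}-\mathbf 1_{W_v}$.

Set $m=\lfloor n/8\rfloor$, $\alpha=\tanh(1/(2\tau))$, and $\varepsilon=6/(\gamma\alpha m)$. Take $n$ large enough that $\varepsilon\le\gamma/2$. Change only two entries of the kernel:

$$\Phi_{c,c_\pm}(a)=p_\pm\pm\varsigma\varepsilon a.$$

The coupling is $2\varepsilon=O(1/n)$, and Assumption 2.3 holds.

**(3) The memory.** There are levels $k=1,\dots,2m$. Put $\zeta_k=1$ for $k>m$ and $\zeta_k=-1$ otherwise. The partner of $k$ is $k'=k-\zeta_km$. Each level has four states.

- $V_k$ waits for the signal $(v,1)$ and then moves to $F_{k'}$.
- $U_k$ waits for the signal $(u,1)$ and then moves to $F_k$.
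- $F_k$ moves to $U_{k'}$ if $w\in W_v$, to $R_k$ if $w=c$, and to $V_k$ otherwise.
- $R_k$ moves to $V_{k\pm\zeta_k}$ on the signal $(c_\pm,1)$, if that level exists, and to $V_k$ otherwise.

A *cycle at level $k$* passes through $V_k,F_{k'},U_k,F_k$, and possibly $R_k$. It visits $F_{k'}$ with $w\in W_v$ and $F_k$ with $w\in W_u$.

Every joint state leads to every $(u,U_k)$, and all memory states recur. From $(u,U_k)$, the environment can follow any closed path with all coins zero, which leaves the memory unchanged. Aperiodicity of $\Phi_U$ then gives Assumption 2.1.

**(4) The level process.** Let $\alpha_k$ be the mean action at $F_k$. Let $q_k\in[\gamma/2,1]$ be the probability of the transition $u\to c$ under the action distribution at $U_k$. The levels of successive cycles form a birth–death chain. Its permitted moves $k\to k\pm\zeta_k$ have probabilities

$$q_k\,p_+p_-\,\big(1\pm\varsigma\varepsilon\alpha_k/p_\pm\big).\tag{10}$$

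Let $\nu$ be its stationary distribution. Counting visits to $F_k$ per cycle gives

$$\mathbb E[\Gamma\mid F_k]=\frac{\nu(k)-\nu(k')}{\nu(k)+\nu(k')}.\tag{11}$$

**(5) Closing the loop.** Let $\Sigma_\pm$ be the set of strategies with $\pm\zeta_k\alpha_k\ge\alpha$ for all $k$. On $\Sigma_\varsigma$, the last factor in (10) is at least $1+\varepsilon\alpha$ for every upward move and at most 1 for every downward move. Detailed balance gives, for $k\le m$,

$$\frac{\nu(k+m)}{\nu(k)}\ge\frac{q_k}{q_{k+m}}(1+\varepsilon\alpha)^m\ge\frac\gamma2\,m\varepsilon\alpha=3.$$

By (11), $\zeta_k\,\mathbb E[\Gamma\mid F_k]\ge1/2$ for all $k$. By (4), $\Psi(\Sigma_\varsigma)\subseteq\Sigma_+$. On $\Sigma_{-\varsigma}$, upward and downward moves exchange roles, so $\Psi(\Sigma_{-\varsigma})\subseteq\Sigma_-$.

Lemma A.2 shows that learning fails. Theorem 3.3 gives the matching lower bound on $\lambda_c(n)$. ∎
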